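\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ai}{a_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE \bf The reach of a radical minority in dynamic threshold models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold model of collective action, in which the thresholds evolve by DeGroot averaging, is studied on arbitrary connected undirected networks. Radical agents start with threshold zero, all others with threshold $\tau$, and all agents have the same self-confidence $\beta$. For fixed $\beta$ and a large budget of $s$ ties for the radicals, the size of the largest network that can be fully mobilized undergoes a phase transition at $\tau=\frac12-\Theta(1/\sqrt{s\ln s})$. It is unbounded below this point, of order $s\ln s$ at $\tau=\frac12$, and of order $s\ln(1/\eps)$ at $\tau=\frac12+\eps$ for $s^{-1/2}\le\eps\le\frac16$. Hence the barrier at $1/2$, known for constant thresholds, survives the exchange of opinions, which is worth exactly a logarithmic factor. For a single radical whose degree tends to infinity, the limit of the critical value of $\tau$ is found in closed form, for every $\beta$ and for both the weighted and the uniform decision rule.
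\end{abstract}

\section{Introduction}

How much can a few determined individuals achieve in a reluctant population? They have two means of influence. They can act, and so encourage their neighbors to do the same. They can also persuade, and so lower the amount of encouragement that others need.

The first mechanism is described by threshold models \cite{G78}, in which an agent acts when a large enough fraction of its neighbors does. Its limits are well understood when the thresholds are constant. Morris \cite{M00} proved that the contagion threshold of an undirected network never exceeds $1/2$: if everyone needs a larger fraction than this, a finite seed cannot start an infinite cascade. Related extremal questions on finite graphs are treated in \cite{B01,ADO12,Z19}. The standard description of the second mechanism is the DeGroot model \cite{D74}. Several couplings of opinions and actions have been proposed, together with conditions under which a seed converts a given network \cite{ZYC20,RYZ25,M26}.

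Hassanpour \cite{H14} combined the two mechanisms by letting the thresholds themselves follow the DeGroot dynamics, and argued that additional links in a risk-averse majority need not favor mobilization. Liu, Hassanpour, Tatikonda and Morse \cite{LHTM12} asked how far the action of a core of instigators can reach, and solved the model on stars, rings and paths. Garulli and Giannitrapani \cite{GG16} added a self-confidence parameter $\beta$ and two decision rules. For one radical in a complete, star or ring graph, they determined the initial thresholds $\tau$ of the ordinary agents that lead to full mobilization. These analyses use explicit formulas for the thresholds and do not say what is possible on other networks. The bound of Morris does not apply either, because persuasion can temporarily bring the thresholds of many distant agents below $1/2$.

In this paper the question is posed over all connected undirected networks. Let $N$ and $L$ be the largest numbers of agents and of links in a network that is fully mobilized by radicals having at most $s$ ties. The main result (Theorem~\ref{th:main}) implies that, for fixed $\beta$ and large $s$,
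\[
\begin{array}{lll}
N=\infty, & L=\infty, & \text{if } \tau<\tau_c=\frac12-\Theta\big(1/\sqrt{s\ln s}\big),\\[1mm]
N\asymp s\ln s, & L\asymp (s\ln s)^{3/2}, & \text{if } \tau=\frac12,\\[1mm]
N\asymp s\ln\frac1\eps, & L\asymp \frac s\eps\ln\frac1\eps, & \text{if } \tau=\frac12+\eps,\ \ s^{-1/2}\le\eps\le\frac16 .
\end{array}
\]
With constant thresholds the same formulas hold without the logarithms. For a single radical whose degree tends to infinity, the critical value of $\tau$ converges to
\[
\min\Big\{\frac12,\ \frac1{\beta+1}\Big\}\qquad\text{or}\qquad \min\Big\{\frac12,\ \frac{\beta+2}{3(\beta+1)}\Big\}
\]
under the weighted and the uniform decision rule, respectively (Theorem~\ref{th:single}). A further consequence is that, for fixed $\tau>1/2$, one radical can fully mobilize only networks of bounded average degree.

The upper bounds combine the boundary counting argument of \cite{M00} with the maximal inequality of Stein and Rota \cite{S61,R62}. The matching networks are built so that the action travels together with the wave of persuasion, and uses it to widen its own front.

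The model is recalled in Section~\ref{sec:form}. Section~\ref{sec:upper} contains the bounds valid on all graphs, and Section~\ref{sec:funnel} the networks that attain them. Section~\ref{sec:single} deals with a single radical, and Section~\ref{sec:concl} concludes.

\section{Problem formulation}
\label{sec:form}

Consider a connected simple undirected graph on $n\ge2$ agents, whose edges are called links. Let $d_i$ be the number of neighbors of agent $i$, not counting $i$ itself. Each agent has a threshold $\theta_i(t)\in[0,1]$ and an action $a_i(t)\in\{0,1\}$, and is \emph{active} when $a_i(t)=1$. The model of \cite{GG16} is
\begin{equation}
\label{eq:model}
\theta(t+1)=F\theta(t),\qquad p(t+1)=Ga(t),\qquad a_i(t+1)=1\iff p_i(t+1)\ge\theta_i(t+1).
\end{equation}
Given $\beta>0$ and $b>0$, set $m_i=d_i+\beta$ and $w_i=d_i+b$. The nonzero entries of $F$ and $G$ are
\[
f_{ii}=\frac{\beta}{m_i},\qquad f_{ij}=\frac1{m_i},\qquad g_{ii}=\frac b{w_i},\qquad g_{ij}=\frac1{w_i},\qquad j\text{ a neighbor of }i .
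\]
The two decision rules of \cite{GG16} correspond to two values of $b$:
\begin{itemize}
\item[a)] \emph{Weighted Activity Level (WAL)}: $b=\beta$;
\item[b)] \emph{Uniform Activity Level (UAL)}: $b=1$.
\end{itemize}
All results below cover both settings. For a set $P$ of agents, $\1_P$ is its indicator vector, $m(P)=\sum_{i\in P}m_i$ and $w(P)=\sum_{i\in P}w_i$.

The agents of a nonempty set $S$ are \emph{radical}, and the others are \emph{ordinary}. The initial condition is
\[
\theta(0)=\tau(\1-\1_S),\qquad a(0)=\1_S,
\]
where $\tau\in(0,1)$ is the \emph{reluctance}. Radicals follow \eqref{eq:model} like everyone else.\footnote{In \cite{GG16} an agent with $p_i=\theta_i=0$ is declared inactive. This convention plays no role here: ordinary agents always have positive thresholds, and all activations used in the constructions have $p_i>0$.} It follows that
\begin{equation}
\label{eq:h}
\theta(t)=\tau\,(\1-h(t)),\qquad h(t)=F^t\1_S .
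\end{equation}
In particular, no threshold ever exceeds $\tau$, and lowering $\tau$ can only enlarge the active set. The matrix $F$ is reversible, $m_if_{ij}=m_jf_{ji}$, so that $\sum_i m_ih_i(t)=m(S)$ for all $t$.

The network is \emph{fully mobilized}, written $\ai=\1$, if $a(t)=\1$ for all large $t$. The resources of the radicals are measured by $m(S)$, which is within a factor $1+\beta$ of their number of ties $\sum_{i\in S}d_i$. Let $N(s,\tau)$ and $L(s,\tau)$ be the suprema of the numbers of agents and of links over all fully mobilized networks with $m(S)\le s$. The problem is to determine these functions and the \emph{critical reluctance}
\[
\tau_c(s)=\sup\{\tau:\ N(s,\tau)=\infty\}.
\]
When $S$ is restricted to a single agent of degree exactly $d$, the same quantities are denoted by $N_1(d,\tau)$, $L_1(d,\tau)$ and $\tau_1(d)$.

Throughout, $\eps=\tau-\frac12$, $\eps_\pm=\max\{\pm\eps,0\}$, $1/0=\infty$, and $\ln^+$ is the positive part of the logarithm. The results are expressed through
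\begin{equation}
\label{eq:Lambda}
\Lambda=s\ln(2+z),\qquad z=\min\Big\{\frac{\sqrt s}{b},\ \frac1{\eps_+}\Big\},\qquad \Lambda_0=s\ln\Big(2+\frac{\sqrt s}b\Big).
\end{equation}

\section{Arbitrary graphs}
\label{sec:upper}

Let $h_i^*=\sup_{t\ge0}h_i(t)$, so that the threshold of agent $i$ never falls below $\tau(1-h_i^*)$. Different agents approach this value at different times, so the conservation of $\sum_i m_ih_i(t)$ is not enough to control $h^*$. The next lemma shows that only a logarithm is lost. Its proof is Rota's martingale argument \cite{R62}; a logarithmic bound of the same kind appears in \cite{NPZ17}.

\begin{lemma}
\label{lem:max}
Let $s\ge m(S)$, $\omega\in[0,1]^n$ and $W\ge\sum_i m_i\omega_i$. Then
\[
\sum_i m_i\omega_ih_i^*\le 2s\Big(1+\ln^+\frac Ws\Big).
\]
\end{lemma}

\begin{proof}
Let $Z_0,Z_1,\dots$ be the stationary Markov chain with transition matrix $F$, so that $\Pr(Z_0=i)=m_i/\bar m$ with $\bar m=\sum_j m_j$. Let $v\in[0,1]^n$ satisfy $\sum_i m_iv_i\le s$. By reversibility and the Markov property,
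\[
M_t:=(F^tv)(Z_t)=\E[v(Z_0)\mid Z_t,Z_{t+1},\dots].
\]
Thus $M_t$ is a reverse martingale with values in $[0,1]$. Doob's inequality for $M^*=\sup_tM_t$ gives $\bar m\Pr(M^*>\zeta)\le s/\zeta$. Moreover, $(F^{2t}v)(Z_0)=\E[M_t\mid Z_0]\le\E[M^*\mid Z_0]$. Therefore
\[
\sum_i m_i\omega_i\sup_t(F^{2t}v)_i\le\bar m\,\E[\omega(Z_0)M^*]\le\int_0^1\min\Big\{W,\frac s\zeta\Big\}\,d\zeta\le s\Big(1+\ln^+\frac Ws\Big).
\]
Adding the inequalities for $v=\1_S$ and $v=F\1_S$ covers both even and odd times.
\end{proof}

Let $U$ be the set of agents that are active at least once. Order $U$ by the time of first activity, breaking ties arbitrarily. Let $u_i$ be the number of neighbors of $i\in U$ that precede $i$. Then
\begin{equation}
\label{eq:first}
u_i\ge\tau w_i(1-h_i^*),\qquad i\in U .
\end{equation}
Indeed, $h_i^*=1$ for a radical, while an ordinary agent that is first active at time $t$ has $u_i/w_i\ge p_i(t)\ge\theta_i(t)$. Denote by $\partial(P)$ the number of links with exactly one end in $P$, and define the nondecreasing function
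\[
\Phi(W)=8s\Big(1+\ln^+\frac Ws\Big)+2\eps_-W .
\]

\begin{lemma}
\label{lem:cut}
Let $s\ge\max\{m(S),b^2\}$, let $P$ be an initial segment of $U$, and let $W=w(P)$. Then
\begin{align}
\partial(P)+b|P|+2\eps_+W&\le\Phi(W),\label{eq:cut}\\
W&\le 9\,\Phi(W)^{3/2}/b.\label{eq:vol}
\end{align}
\end{lemma}

\begin{proof}
One has $\partial(P)=\sum_{i\in P}(d_i-2u_i)$, and \eqref{eq:first} gives
\[
d_i-2u_i\le-b-2\eps w_i+2\tau w_ih_i^* .
\]
Since $d_i\ge1$, one has $w_i\le2m_i$ in both settings. Apply Lemma~\ref{lem:max} with $\omega_i=w_i/(2m_i)$ on $P$ and $\omega_i=0$ elsewhere. This gives $\sum_{i\in P}w_ih_i^*\le4s(1+\ln^+(W/s))$, and \eqref{eq:cut} follows.

Write $\Phi=\Phi(W)$, and notice that $\Phi\ge\max\{1,b^2\}$. By \eqref{eq:cut}, every initial segment $P'\subseteq P$ has $\partial(P')\le\Phi$. Split $P$ into consecutive blocks of $r=\lceil\sqrt\Phi\rceil$ agents, the last one possibly smaller. A link leaving a block crosses the boundary of the initial segment that ends just before the block, or of the one that ends with it. Hence the degrees in a block sum to at most $r(r-1)+2\Phi\le4\Phi$. Since $|P|\le\Phi/b$, there are at most $2\sqrt\Phi/b$ blocks. Thus $\sum_{i\in P}d_i\le8\Phi^{3/2}/b$. Adding $b|P|\le\Phi\le\Phi^{3/2}/b$ proves \eqref{eq:vol}.
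\end{proof}

\begin{theorem}
\label{th:upper}
There are absolute constants $c,C>0$ such that the following holds on every network. If $s\ge\max\{m(S),b^2\}$ and $\tau\ge\frac12-cb/\sqrt{\Lambda_0}$, then the agents that are ever active satisfy
\[
|U|\le C\,\frac\Lambda b,\qquad \sum_{i\in U}d_i\le C\Lambda\min\Big\{\frac{\sqrt\Lambda}b,\ \frac1{\eps_+}\Big\}.
\]
\end{theorem}

\begin{proof}
Observe that $z\ge1$, so $\Lambda\ge s\ge b^2$. The constants $C_1,C_2$ below are absolute.

i) Let $\eps\ge0$, $W=w(U)$ and $\xi=\Phi(W)/s\ge8$. Lemma~\ref{lem:cut} gives $W/s\le9\xi^{3/2}\sqrt s/b$ and $W/s\le\xi/(2\eps)$. Hence $W/s\le9\xi^{3/2}z$, and by the definition of $\Phi$,
\[
\xi\le8(1+\ln 9z)+12\ln\xi .
\]
This forces $\xi\le C_1\ln(2+z)$, that is, $\Phi(W)\le C_1\Lambda$. Both claims now follow from Lemma~\ref{lem:cut}.

ii) Let $\eps<0$, so that $\Lambda=\Lambda_0$. For a constant $D\ge2$ to be chosen, set
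\[
c=\frac1{2D},\qquad W_0=\frac{D\Lambda^{3/2}}b,\qquad \Phi_0=\Phi(W_0).
\]
Then $\tau\ge1/4$, $2\eps_-W_0\le\Lambda$ and $W_0/s=Dz\ln^{3/2}(2+z)$. Consequently $\Phi_0\le C_2(1+\ln D)\Lambda$.

Suppose that $w(U)>W_0$. Let $P$ be the longest initial segment with $w(P)\le W_0$, and let $i$ be the next agent. One has $u_i\le\partial(P)\le\Phi_0$ and $w_ih_i^*\le2m_ih_i^*\le2s$. Hence \eqref{eq:first} yields $w_i\le4\Phi_0+2s\le5\Phi_0$. By \eqref{eq:vol},
\[
W_0<w(P)+w_i\le\frac{14\,\Phi_0^{3/2}}b\le\frac{14\,\big(C_2(1+\ln D)\big)^{3/2}}{D}\,W_0 ,
\]
which is false if $D$ is a large enough absolute constant. Therefore $w(U)\le W_0$, and $b|U|\le\Phi_0$ by \eqref{eq:cut}.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} also holds on infinite connected graphs with finite degrees and finite $S$. Indeed, up to time $t$ the active sets are the same as on any finite connected induced subgraph containing all agents within distance $t+1$ of $S$. In particular, for $\tau\ge1/2$ finitely many radicals never start an infinite cascade. This extends the bound of \cite{M00} to system \eqref{eq:model}.
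\end{remark}

\section{Funnel graphs}
\label{sec:funnel}

Inequality \eqref{eq:cut} allows the boundary of the active set to gain order $s$ links each time its weight doubles. In this section this gain is realized by a chain of slowly widening layers. The boundary accumulated in this way is then spent on a tail, in which persuasion is no longer needed.

Let $B=\max\{b,1\}$ and $Q=25000$. Fix $A\ge1$, $\eta\in(0,1]$ and integers $k\ge\max\{\beta,4\}$, $X\ge1$, and set $\lambda(x)=1+\eta\ln x$. A \emph{funnel} is a connected graph whose agents are partitioned into sets $V_-,V_0,V_1,\dots,V_J,V_+$, where $V_-$ and $V_+$ may be empty. The layer $V_0$ is a complete graph. For $1\le x\le J$, every agent of $V_x$ is linked to every agent of $V_{x-1}$. Agents of $V_-$ have neighbors only in $V_-\cup V_0$, agents of $V_+$ have neighbors only in $V_J$, and there are no other links. With $n_x=|V_x|$, it is required that
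\begin{itemize}
\item[F1)] $n_0\ge k$, $m(V_-\cup V_0)\le Ak^2$, and $m_i\le3n_0$ for all $i\in V_0$;
\item[F2)] $n_x=\lceil k\sqrt{\lambda(x)}\,\rceil$ for $1\le x\le X+1$;
\item[F3)] $J>4QX^2$, and $k/2\le n_{x+1}\le n_{x-1}$ for $X<x<J$.
\end{itemize}
For $2\le x\le X$, the inequality $\ln\frac{x+1}{x-1}\le\frac4x$ gives $n_{x+1}-n_{x-1}\le1+4k\eta/(x\sqrt{\lambda(x)})$. The same bound holds for $x=1$, because $n_0\ge k$. Since $n_{x+1}\ge k\sqrt{\lambda(x)}$,
\begin{equation}
\label{eq:slope}
\frac{n_{x+1}-n_{x-1}}{n_{x+1}}\le\frac1k+\frac{4\eta}{x\lambda(x)},\qquad1\le x\le X .
\end{equation}
The next lemma shows that the persuasion reaching layer $x$ is at least of order $1/(x\lambda(x))$. It is essential that its constant does not depend on $\eta$.

\subsection{Evolution of the thresholds}

\begin{lemma}
\label{lem:heat}
There is $c_A>0$, depending only on $A$, such that in every funnel with $\eta\le1/240$ and $X\le\eta k$,
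\[
(F^t\1_{V_0})_i\ge\frac{c_A}{x\lambda(x)}\qquad\text{for } i\in V_x,\quad 1\le x\le X,\quad Qx^2\le t\le4Qx^2 .
\]
\end{lemma}

\begin{proof}
The left side is the probability that the Markov chain $Z$ with matrix $F$, started at $i$, is in $V_0$ at time $t$. Let $Y_t$ be the index of the layer containing $Z_t$, with $Y_t=0$ on $V_-$. From $Y_t=y$, where $1\le y<J$, the index moves to $y\pm1$ with probability $\pi_\pm=n_{y\pm1}/(n_{y-1}+n_{y+1}+\beta)$, and otherwise stays. By $k\ge\beta$, F3) and \eqref{eq:slope},
\begin{equation}
\label{eq:drift}
\pi_++\pi_-\ge\frac12,\qquad \pi_+-\pi_-\le\frac{5\eta}y\le\frac1{48y}.
\end{equation}

i) \emph{Reaching $V_0$.} We use a Lyapunov function of Lamperti type \cite{L60}. Taylor's formula gives $\sqrt{y\pm1}\le\sqrt y\pm\frac1{2\sqrt y}-\frac1{24y^{3/2}}$ for $y\ge1$. By \eqref{eq:drift}, the expected increment of $\sqrt{Y}$ from layer $y$ is at most $-1/(96y^{3/2})$. Let $T$ be the first time at which $Y\in\{0,16x\}$. Optional stopping yields
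\[
\E\sqrt{Y_T}+\frac{\E T}{96(16x)^{3/2}}\le\sqrt x .
\]
Hence $\Pr(Y_T=16x)\le1/4$ and $\Pr(T>Qx^2)\le6144/Q<1/4$. So the chain enters $V_0$ by time $Qx^2$ with probability at least $1/2$. Given the time of entry, the point of entry is uniform on $V_0$.

ii) \emph{Returning to $V_0$.} Let $0\le u\le4Qx^2$ and $v=\lfloor u/2\rfloor$. Let $\psi(u)$ be the probability that $Z_u\in V_0$ when $Z_0$ is uniform on $V_0$. Use the inner product with weights $m_j$, for which $F$ is self-adjoint. By F1) and $n_0\ge4$, one has $F\1_{V_0}\ge\frac14\1_{V_0}$, and therefore
\[
\psi(u)\ge\frac{\langle\1_{V_0},F^u\1_{V_0}\rangle}{3n_0^2}\ge\frac{\|F^v\1_{V_0}\|^2}{12n_0^2}.
\]
Now start the chain in $V_0$ with law proportional to $m$. By reversibility, $m_j(F^v\1_{V_0})_j=m(V_0)\Pr(Z_v=j)$. Since $v<J$, \eqref{eq:drift} shows that each of the first $v$ steps increases $\E Y^2$ by at most $2$. Thus $\E Y_v^2\le4Qx^2$, and with probability at least $1/2$ the point $Z_v$ lies in $R=V_-\cup V_0\cup\dots\cup V_{500x}$. The Cauchy--Schwarz inequality gives $\|F^v\1_{V_0}\|^2\ge m(V_0)^2/(4m(R))$. As $m(V_0)\ge n_0^2$ and $n_0\ge k$, one obtains
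\[
\psi(u)\ge\frac{k^2}{48\,m(R)}.
\]

It remains to bound $m(R)$. First, $m(V_1)\le k(n_0+3k)\le4m(V_0)$. Next, for $1\le y\le501x$, F2) and F3) give $n_y^2\le4k^2\lambda(y)\le32k^2\lambda(x)$. Hence $m(V_y)\le96k^2\lambda(x)$ for $2\le y\le500x$, and
\[
m(R)\le(5A+48000)\,k^2x\lambda(x).
\]
Combining i) and ii) by the strong Markov property proves the claim, with $c_A=1/(96(5A+48000))$.
\end{proof}

\subsection{Evolution of the actions}

From now on, $\eta=\min\{1/240,\ c_A/(6A)\}$. The graph on $V_-\cup V_0$, together with a radical set $S$ contained in it, is called a \emph{starter} of order $k$ and constant $A$, for the reluctance $\tau$, if F1) holds and there is a time $t_0$ such that, in every funnel extending it,
\begin{equation}
\label{eq:starter}
h(t_0)\ge\frac1A\1_{V_0},\qquad\text{and all agents of $V_-\cup V_0$ are active for all $t\ge t_0$.}
\end{equation}
An agent $i$ of $V_{X+1}\cup\dots\cup V_J\cup V_+$ is \emph{supported} if it has at least $\tau w_i$ neighbors in the preceding layer, which for $V_+$ is $V_J$. Finally, set
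\[
\delta=\eps_++B/k .
\]

\begin{lemma}
\label{lem:front}
Consider a funnel extending a starter. If $\delta X^2\le\eta$ and all agents beyond $V_X$ are supported, then $\ai=\1$.
\end{lemma}

\begin{proof}
The assumption implies $X\le\eta k$, so Lemma~\ref{lem:heat} applies. Let $T_x=t_0+Qx^2$. Take $1\le x\le X$, $i\in V_x$ and $T_x\le t\le T_{x+1}$. By \eqref{eq:starter} and Lemma~\ref{lem:heat}, $h_i(t)\ge6\eta/(x\lambda(x))$, and hence
\[
\theta_i(t)\le\frac12+\eps_+-\frac{3\eta}{x\lambda(x)} .
\]
If $V_{x-1}$ is active at time $t-1$, then \eqref{eq:slope} gives
\[
p_i(t)\ge\frac{n_{x-1}}{n_{x-1}+n_{x+1}+b}\ge\frac12-\frac Bk-\frac{2\eta}{x\lambda(x)} .
\]
Since $x\lambda(x)\le X^2$, one has $\delta\le\eta/(x\lambda(x))$. So $V_x$ is active at time $t$.

An active agent with only active neighbors stays active. By induction on $x$, and on $t$ for each $x$, all of $V_-\cup V_0\cup\dots\cup V_x$ is therefore active throughout $[T_x,T_{x+1}]$, for every $x\le X$. A supported agent is active whenever the preceding layer was active one step earlier, because no threshold exceeds $\tau$. Thus $V_{X+1}$ is active at time $T_X+1$, together with all earlier layers. From then on no layer is lost, and one is added at each step.
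\end{proof}

\begin{lemma}
\label{lem:tail}
There is $\delta_A\in(0,\frac1{100}]$, depending only on $A$, with the following property. Consider a starter with $\delta\le\delta_A$, and set $X=\lfloor\delta^{-1/4}\rfloor$ and $\nu=\lceil k\sqrt{\lambda(X)}\,\rceil$. Then
\begin{equation}
\label{eq:nu}
\nu^2\ge\frac\eta8\,k^2\ln\frac1\delta ,
\end{equation}
and the following statements hold.
\begin{itemize}
\item[i)] If $\tau\le\frac12-\frac b{4\nu}$, the starter extends to arbitrarily large fully mobilized networks.
\item[ii)] The starter extends to a fully mobilized network with at least $\frac{\nu^2}{200B}$ agents and at least $\frac{\nu^2}{96}\min\{\frac\nu B,\frac1{\eps_+}\}$ links.
\end{itemize}
\end{lemma}

\begin{proof}
For small $\delta_A$ one has $\ln X\ge\frac18\ln\frac1\delta$, which gives \eqref{eq:nu}, and $\delta X^2\le\sqrt\delta\le\eta$. Moreover, $\nu\ge k\ge100B$ and $\tau\le2/3$. The layers up to $V_{X+1}$ are prescribed by F2), with $n_{X+1}\ge n_X=\nu$. By Lemma~\ref{lem:front}, it suffices to complete the funnel so that all agents beyond $V_X$ are supported.

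i) Take any $J>4QX^2$, $V_+=\emptyset$, and $n_x=\nu$ for $X+2\le x\le J$. Each agent beyond $V_X$ gives weight at least $\nu/(2\nu+b)\ge\frac12-\frac b{4\nu}$ to the preceding layer.

ii) Let $\Delta=\lceil B+3\eps_+\nu\rceil$, $\ell=\lfloor\nu/(2\Delta)\rfloor$ and $J=X+\ell$. Set $n_x=\nu-(x-X)\Delta$ for $X+2\le x\le J$. These sizes are at least $\nu/2$. Since $\Delta\le3(B+\eps_+\nu)\le3\delta\nu$,
\begin{equation}
\label{eq:ell}
\ell\ge\frac1{12(B/\nu+\eps_+)}\ge\frac1{12\delta},
\end{equation}
which exceeds $4QX^2$ for small $\delta_A$. So F3) holds. For $X<x<J$, put $n'=\nu-(x-1-X)\Delta$. Then $n_{x-1}\ge n'$ and $n_{x+1}=n'-2\Delta$. The agents of $V_x$ are supported, because
\[
\frac{n_{x-1}}{n_{x-1}+n_{x+1}+b}\ge\frac{n'}{2n'-2\Delta+b}\ge\frac12+\frac{2\Delta-b}{4\nu}\ge\frac12+\eps_+ .
\]

Let $V_+$ consist of $\lfloor\nu^2/(100B)\rfloor$ agents, each linked to $\lceil2B\rceil$ agents of $V_J$, taken in cyclic order. Each agent of $V_J$ receives at most $0.06\,\nu+1\le\nu/8$ of these links. Since also $b\le\nu/8$, the agents of $V_J$ and $V_+$ give weight at least $2/3$ to the preceding layer, and are supported. The set $V_+$ provides the required number of agents. The layers $V_X,\dots,V_J$ carry at least $\ell\nu^2/4$ links, and \eqref{eq:ell} completes the proof.
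\end{proof}

\subsection{The largest mobilized networks}

In the next theorem, $\asymp$ denotes equality up to positive constant factors. The constants are absolute when $b\ge1$, that is, in the UAL setting and in the WAL setting with $\beta\ge1$. Otherwise they depend only on $\beta$.

\begin{theorem}
\label{th:main}
There is an absolute constant $s_0$ such that the following holds for all $\beta>0$ and $s\ge s_0\max\{1,\beta^2\}$, with $\Lambda$ and $\Lambda_0$ given by \eqref{eq:Lambda}.
\begin{itemize}
\item[i)] The critical reluctance satisfies
\[
\frac12-\tau_c(s)\asymp\frac b{\sqrt{\Lambda_0}} .
\]
\item[ii)] For $\frac12\le\tau\le\frac23$,
\[
N(s,\tau)\asymp\frac\Lambda b,\qquad L(s,\tau)\asymp\Lambda\min\Big\{\frac{\sqrt\Lambda}b,\ \frac1\eps\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds on $\tau_c$, $N$ and $L$ follow from Theorem~\ref{th:upper}. For the lower bounds, let $A=24$ and $k=\lfloor\sqrt{s/24}\rfloor$. Choose $s_0$ so that $k\ge\beta$ and $B/k\le\delta_A/2$. Take $V_-=\emptyset$, and let $S=V_0$ be a complete graph on $4k$ agents. In any funnel extending it, a radical has $m_i=5k-1+\beta\le6k$. So $m(S)\le24k^2\le s$ and F1) holds. Each radical gives weight at least $3/4$ to $S$ in the matrix $G$, so $S$ remains active forever when $\tau\le2/3$. This is a starter, with $t_0=0$.

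Suppose that $\eps_+\le\delta_A/2$. Then Lemma~\ref{lem:tail} applies. Since $1/\delta\ge100$ and $1/\delta\asymp z$, \eqref{eq:nu} shows that $\nu^2$ is at least a constant multiple of $\Lambda$. For $\tau\le1/2$ the number $\nu$ does not depend on $\tau$, and item i) of the lemma gives $\tau_c(s)\ge\frac12-\frac b{4\nu}$. Item ii) gives the bounds on $N$ and $L$.

Suppose instead that $\delta_A/2<\eps\le1/6$. Then $\Lambda\asymp s$, and it suffices to obtain order $s/b$ agents and order $s$ links. Attach $\lfloor k^2/B\rfloor$ ordinary agents directly to the same complete graph, each to $\lceil2B\rceil$ radicals taken in cyclic order. Each radical receives at most $k$ of these links. Every agent then gives weight at least $2/3$ to $S$, so that $a(t)=\1$ for $t\ge1$.
\end{proof}

\begin{remark}
If the thresholds are frozen at $\theta(0)$, Theorems~\ref{th:upper} and~\ref{th:main} hold with $s$ in place of $\Lambda$ and $\Lambda_0$. For the upper bounds one has $h^*=\1_S$, which removes the logarithm from $\Phi$. For the lower bounds one uses the same radicals and tails with $\eta=0$, $X=1$ and $\nu=k$, the layer $V_1$ giving weight at least $2/3$ to $S$. The logarithm in \eqref{eq:Lambda} is therefore precisely the contribution of persuasion.
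\end{remark}

Theorem~\ref{th:main} also separates the two decision rules. In the WAL setting, a self-confidence $\beta\ge1$ divides the largest mobilized population by a factor of order $\beta$, apart from its effect on the logarithm. In the UAL setting, the estimates do not depend on $\beta$, as long as $s\ge s_0\max\{1,\beta^2\}$.

\section{Graphs with one radical}
\label{sec:single}

Let now $S=\{1\}$ and $d_1=d$. An isolated radical faces an additional obstacle, since it must activate its first followers alone. Define
\[
\kappa=\frac1{\beta+2},\qquad
\sigma=\frac1{(b+2)(1-\kappa)}=
\begin{cases}
\dfrac1{\beta+1}&\text{(WAL)},\\[3mm]
\dfrac{\beta+2}{3(\beta+1)}&\text{(UAL)}.
\end{cases}
\]
A neighbor of the radical with degree two has $p_i(1)=1/(b+2)$ and $h_i(1)=\kappa$. It is therefore active at time $1$ if and only if $\tau\le\sigma$. In both settings, $\sigma-\frac12$ has the sign of $1-\beta$. The next two lemmas show that, for large $d$, this first step is essentially the only new obstacle.

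\begin{lemma}
\label{lem:ignite}
Let $\eps_1=\min\{\frac\kappa{48},\frac b{2b+4}\}$. There are $A$ and $d_0$, depending only on $\beta$, such that for $d\ge d_0$ and $\tau\le\min\{\sigma,\frac12+\eps_1\}$ there is a starter of constant $A$ and order $k=\big\lfloor\kappa\lfloor\sqrt d\rfloor/24\big\rfloor$, whose only radical has degree $d$.
\end{lemma}

\begin{proof}
Let $V_0$ be a complete graph on $K=\lfloor\sqrt d\rfloor$ agents. Let $V_-$ consist of the radical and of $d$ \emph{relays}. Each relay is linked to the radical and to one agent of $V_0$, in such a way that every agent of $V_0$ has between $K$ and $K+2$ relays. For large $d$ one has $k\ge\max\{\beta,4\}$, and $m_i\le2K+1+k+\beta\le3K$ on $V_0$. Hence F1) holds for some $A\ge48/\kappa$ depending only on $\beta$.

On the relays, $h(1)=\kappa$. Using $F\1_{V_0}\ge\frac14\1_{V_0}$, one finds that on $V_0$
\[
h(2)\ge\kappa/3,\qquad h(3)\ge\kappa/12,\qquad h(4)\ge\kappa/48 .
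\]
At times $2$ and $3$ the thresholds in $V_0$ are thus at most $\frac12+\eps_1-\frac\kappa{24}\le\frac12-\frac\kappa{48}$. If either all relays or all of $V_0$ are active, the next activity level in $V_0$ is at least $(K-1)/(2K+1+k+b)$. This ratio tends to $1/(2+\kappa/24)\ge\frac12-\frac\kappa{96}$, so it exceeds those thresholds for large $d$. Also for large $d$, the radical gives weight at least $2/3\ge\tau$ to the relays, and each agent of $V_0$ gives weight at least $2/3$ to $V_-\cup V_0$. The following agents are therefore active:
\begin{itemize}
\item[-] at time $1$, the relays, because $\tau\le\sigma$;
\item[-] at time $2$, the radical and $V_0$;
\item[-] at time $3$, $V_0$ and the relays, the latter because $2/(b+2)\ge\sigma\ge\tau$;
\item[-] at time $4$, the radical, $V_0$ and the relays, the latter because $(b+1)/(b+2)\ge\frac12+\eps_1$.
\end{itemize}
From then on $V_-\cup V_0$ stays active, and \eqref{eq:starter} holds with $t_0=4$.
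\end{proof}

Call an ordinary agent \emph{pendant} if the radical is its only neighbor, and \emph{inner} otherwise. Pendant agents pass their lowered thresholds back through the radical. It must be excluded that this activates a relay which failed at time $1$.

\begin{lemma}
\label{lem:block}
Let $\beta\ge1$, $d\ge23\beta$ and $\rho=\beta/(d+\beta)$. On every network, each neighbor $i$ of the radical with $d_i=2$ satisfies $1-h_i(t)\ge(1-\rho)(1-\kappa)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\kappa'=\kappa+(1-\kappa)\rho$ and $e(t)=h(t)-\kappa'\1$. The claim is that $e_i(t)\le0$. Every entry of $h(0)+(\beta+1)h(1)$ is at most $1+(\beta+1)\rho=(\beta+2)\kappa'$. Since $F$ is stochastic, $e(t)+(\beta+1)e(t+1)\le0$ for all $t$. For $t\ge1$ put $q(t)=e(t)+\kappa e(t-1)$. Then
\[
q(t+1)=Fq(t),\qquad q(t)+(\beta+1)q(t+1)\le0 .
\]
At a pendant agent $l$, these relations read $(\beta+1)q_l(t+1)=\beta q_l(t)+q_1(t)$ and $(\beta+1)q_l(t)+q_1(t)\le0$. Together they give
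\begin{equation}
\label{eq:pendant}
q_l(t+1)\le q_1(t)/(\beta+1)^2 .
\end{equation}

Let $H(t)$ be the maximum of $q_j(t)$ over the inner agents, and let $R(t)=\max\{q_1(t),0\}$. Let $P(t)$ be the maximum of $0$ and of the entries of $q(t)$ at pendant agents. We show by induction that
\begin{equation}
\label{eq:inv}
H(t)+\tfrac43R(t)+2P(t)\le0,\qquad t\ge1 .
\end{equation}
At $t=1$ one has $H(1)\le\kappa-(1+\kappa)\kappa'\le-\kappa^2$ and $q_1(1)=-\kappa^2(1-\rho)\le0$. Moreover,
\[
P(1)\le\frac1{\beta+1}-\kappa-\kappa^2=\frac{\kappa^2}{\beta+1}\le\frac{\kappa^2}2 ,
\]
so \eqref{eq:inv} holds. Assume it at time $t$, which implies $H(t)\le0$. An inner agent has no pendant neighbor, and gives weight at most $\kappa\le1/3$ to the radical. Using also $\rho\le1/24$ and \eqref{eq:pendant},
\[
H(t+1)\le\tfrac23H(t)+\tfrac13R(t),\qquad R(t+1)\le\tfrac1{24}R(t)+P(t),\qquad P(t+1)\le\tfrac14R(t).
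\]
The left side of \eqref{eq:inv} at time $t+1$ is thus at most $\frac23H(t)+\frac89R(t)+\frac43P(t)$, which is $2/3$ of its value at time $t$. This proves \eqref{eq:inv}.

The second neighbor $j$ of agent $i$ is inner, so $q_1(t)+q_j(t)\le0$ by \eqref{eq:inv}. Hence $q_i(t+1)\le\kappa\beta\,q_i(t)$, that is,
\[
e_i(t+1)\le\kappa(\beta-1)\,e_i(t)+\kappa^2\beta\,e_i(t-1),\qquad t\ge1 .
\]
The coefficients are nonnegative and $e_i(0),e_i(1)\le0$. The claim follows.
\end{proof}

\begin{theorem}
\label{th:single}
Fix $\beta>0$. The following statements hold for all sufficiently large $d$, with constants depending only on $\beta$.
\begin{itemize}
\item[i)] For $\beta\le1$,
\[
\tfrac12-\tau_1(d)\asymp\frac1{\sqrt{d\ln d}},\qquad N_1(d,\tfrac12)\asymp d\ln d,\qquad L_1(d,\tfrac12)\asymp(d\ln d)^{3/2}.
\]
If $\beta<1$, there is also $\eps_0(\beta)>0$ such that, for $0\le\eps\le\eps_0$, $N_1$ and $L_1$ obey the estimates of Theorem~\ref{th:main}~ii) with $s=d+\beta$.
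\item[ii)] For $\beta>1$, one has $N_1(d,\tau)=\infty$ whenever $\tau\le\sigma$.
\item[iii)] For $\beta\ge1$ and $\tau>\sigma(1+\beta/d)$, no inner agent of any network is ever active. In particular, no network other than the star centered at the radical can be fully mobilized.
\end{itemize}
Consequently, for every $\beta>0$,
\[
\lim_{d\to\infty}\tau_1(d)=\min\{\tfrac12,\sigma\}.
\]
\end{theorem}

\begin{proof}
Take the starter of Lemma~\ref{lem:ignite}, for which $k\asymp\sqrt d$. For large $d$ and $\eps_+\le\delta_A/2$, Lemma~\ref{lem:tail} applies. By \eqref{eq:nu}, $\nu^2$ is at least a constant multiple of $\Lambda$, evaluated at $s=d+\beta$.

i) Here $\sigma\ge1/2$, so the starter is available for all $\tau\le\frac12+\eps_0$, where $\eps_0=\min\{\eps_1,\delta_A/2,\sigma-\frac12\}$. This number is positive when $\beta<1$. The lower bounds on $\tau_1$, $N_1$ and $L_1$ follow from Lemma~\ref{lem:tail}, and the upper bounds from Theorem~\ref{th:upper} with $s=d+\beta$.

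ii) Here $\sigma<1/2$, so $\sigma\le\frac12-\frac b{4\nu}$ for large $d$. Item i) of Lemma~\ref{lem:tail} gives the claim.

iii) The assumption on $\tau$ reads $\tau(1-\rho)>\sigma$. Suppose that $t\ge1$ is the first time at which some inner agent $i$ is active. The radical is its only neighbor that can be active at time $t-1$. Since $\theta_i(t)>0$, agent $i$ is a neighbor of the radical, with $d_i\ge2$ and $p_i(t)\le1/(d_i+b)$.

If $d_i=2$, Lemma~\ref{lem:block} gives $\theta_i(t)>\sigma(1-\kappa)=1/(b+2)$, a contradiction. If $d_i\ge3$, use $h_i(t)\le\max_jh_j(1)\le\max\{\rho,1/(\beta+1)\}$ to obtain
\[
\theta_i(t)\ge\tau(1-\rho)\frac\beta{\beta+1}>\frac{\sigma\beta}{\beta+1}=\frac1{b+2}\Big(1-\frac1{(\beta+1)^2}\Big)\ge\frac1{b+3}.
\]
The last step holds because $(\beta+1)^2\ge\beta+3\ge b+3$. This is again a contradiction.
\end{proof}

The transition is particularly abrupt for $\beta=1$, which is the model of \cite{LHTM12}. At $\tau=\frac12$, one radical can fully mobilize order $d\ln d$ agents. For $\tau>\frac12+\frac1{2d}$, it cannot activate anyone who has another neighbor.

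\begin{corollary}
\label{cor:links}
Let $\tau=\frac12+\eps$ with $\eps>0$. If one radical fully mobilizes a network of $n\ge\beta^2$ agents, then the average degree is at most $C\eps^{-1}\ln(1/\eps)$, where $C$ is absolute. For $\beta<1$ and $\eps\le\eps_0(\beta)$, this order is attained by arbitrarily large networks, up to a factor depending on $\beta$.
\end{corollary}

\begin{proof}
The bound is Theorem~\ref{th:upper} with $s=2n$. For the converse, extend the starter of Lemma~\ref{lem:ignite} as in Lemma~\ref{lem:tail}~ii), but with $V_+=\emptyset$. All agents beyond $V_X$ remain supported. For fixed $\eps$ and $d\to\infty$, the number of layers stays bounded, so there are $d+O(\sqrt d)$ agents. The number of links is of order at least $d\,\eps^{-1}\ln(1/\eps)$.
\end{proof}

Corollary~\ref{cor:links} gives the thesis of \cite{H14} a form that holds for every topology. When ordinary agents initially require more than half of their neighborhood to act, enough additional links always prevent full mobilization by one radical. This is true wherever the links are placed, even if the radical is a neighbor of everyone.

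\section{Conclusions}
\label{sec:concl}

The reach of a radical minority under DeGroot threshold dynamics has been bounded on all connected undirected networks, and networks attaining the bounds up to constant factors have been constructed. Persuasion does not move the barrier at $\tau=1/2$, but near it the ties of the radicals count for a logarithmic factor more. For one radical of large degree, the critical reluctance is set by this global barrier when $\beta\le1$, and by the first step of the dynamics when $\beta>1$.

The constant factors have not been determined, and the matching constructions for $N$ and $L$ cover $\tau\le2/3$. The results are extremal, and do not replace the analysis of a given network. Finally, Lemma~\ref{lem:max} uses both the reversibility and the time invariance of $F$. It is left open how far the radicals can reach when the averaging weights vary with time or depend on the thresholds.

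\end{document}
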